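# The Price of Symmetrizing a Gauss–Seidel Sweep

Claude

*Autonomous unpublished manuscript*

**Abstract.** Symmetric Gauss–Seidel (sGS) and Gaussian back substitution (GBS) add a backward pass to the cyclic update order. For coordinate descent (CD), Xiao, Xiao and Sun showed that the three orders have the same worst-case complexity up to constants. We compare them on one and the same problem and ask how much the backward pass can hurt. For strongly convex quadratics in $n$ variables, we prove that the largest possible ratio of the spectral gaps is $n^3/\pi^2+O(n^2\log n)$. This exceeds the known $n^2$ gap between the cyclic and randomized orders. For $n$ blocks of size $p$, the largest ratio is $\Theta(n^3p^{1-2/n})$, uniformly in $n$ and $p$, so it is unbounded already for three blocks. For scalar blocks and relative error $\epsilon$, the largest ratio of the numbers of epochs is $\Theta(n^2\min\{n,\log(1/\epsilon)\})$. The spectral separation also holds between cyclic ADMM and sGS-ADMM.

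## 1 Introduction

### 1.1 Background of Symmetrized Orders

A block decomposition method splits the variables into $n$ blocks and updates one block at a time. Cyclic CD (C-CD) uses the order $(1,\dots,n)$ in each epoch. Randomized CD (R-CD) draws the blocks independently and uniformly. Sun and Ye [2] proved that C-CD can be slower than R-CD by a factor of order $n^2$.

Xiao, Xiao and Sun [1] studied two symmetrized orders that come from multi-block ADMM. The first, sGS-CD, uses the order $(1,\dots,n,n-1,\dots,1)$. The second, GBS-CD, follows a cyclic pass with a triangular correction. They showed that both retain the $n^2$ gap to R-CD. On their example, both need about twice as many epochs as C-CD.

### 1.2 Motivation

These results may suggest that symmetrization costs only a constant factor. However, two methods with equal worst-case complexity can behave very differently on a given problem. We therefore ask:

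> *On the same problem, how much slower than C-CD can sGS-CD and GBS-CD be?*

It is a classical observation that symmetric over-relaxation tends to be slower than ordinary over-relaxation [3]. We know of no work that determines the possible loss for general positive definite matrices.

The rate of sGS-CD is determined by the *norm* of a cyclic pass, whereas the rate of C-CD is its *spectral radius*. The norm is well understood. Xu and Zikatanov [4] gave an identity for it, and sharp estimates are due to Feshchenko [5] and to Yu and Diakonikolas [6]. For Gibbs samplers, see Gaitonde and Mossel [7] and Kwon [8]. Measured by norms, a cyclic pass is at most twice as fast as $n$ random updates and at most $O(n^2)$ times slower, and both factors are sharp [8].

Less is known about how far the spectral radius can fall below the norm. Badea, Grivaux and Müller [9] showed that for a product of projections, one is below $1$ exactly when the other is. Gürbüzbalaban et al. [10] found matrices on which the asymptotic rate of C-CD beats R-CD by a constant factor. Combining the norm bounds with the resolvent estimate of Davies and Simon [11] bounds the loss by $O(n^2N)$ in dimension $N$. We will see that this order is attained for scalar blocks, but not for a fixed number of large blocks.

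### 1.3 Main Contributions

- For scalar blocks, we determine the worst-case loss with its leading constant: it is asymptotic to $n^3/\pi^2$. On our examples, C-CD is about $n$ times faster than R-CD, and R-CD is about $n^2/\pi^2$ times faster than sGS-CD and GBS-CD.
- For $n$ blocks of size $p$, we prove that the worst-case loss is $\Theta(n^3p^{1-2/n})$. It equals $1$ for two blocks and grows like $p^{1/3}$ for three.
- We determine how much of the scalar loss is visible at a finite accuracy, and we transfer the spectral bounds to ADMM.

### 1.4 Notation and Outline

**Notation.** There are $n\ge2$ blocks of size $p$, and $N=np$. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\rho(\cdot)$ for the spectral radius, and $\mathbf 1$ for the all-ones vector. For $Q\succ0$, we write $\|\cdot\|_Q$ for the norm $(x^TQx)^{1/2}$ and the operator norm it induces. Logarithms are natural, and constants in $O(\cdot)$ and $\Theta(\cdot)$ are absolute. We set
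$$\alpha=1-\frac2n,\qquad \omega_n=\frac1{2\sin(\pi/(2n))}=\frac n\pi+O(1/n).$$

**Outline.** Section 2 describes the update matrices and Section 3 states the results. Section 4 gives a general way to build examples, which Section 5 uses to prove the lower bounds. Section 6 treats ADMM and Section 7 concludes. The upper bounds are proved in the appendix.

## 2 Three Coordinate Descent Methods

Consider
$$\min_{x\in\mathbb R^N} f(x)=\tfrac12\|Ax-b\|^2,$$
where $A=[A_1,\dots,A_n]$ is square and nonsingular, and let $Q=A^TA$. Let $D$ be the block diagonal part of $Q$, and let $\Gamma$ be its block lower triangular part, including $D$. Then
$$\Gamma+\Gamma^T=Q+D. \tag{1}$$

### 2.1 Review of the Update Matrices

Exact minimization over block $i$ multiplies the error $x-x^*$ by a $Q$-orthogonal projection $P_i$. The update matrices of C-CD, sGS-CD and GBS-CD are (see [1] for $p=1$)
$$
\begin{aligned}
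M_{\rm C}&=P_n\cdots P_1=I-\Gamma^{-1}Q,\\
M_{\rm S}&=M_{\rm C}^\dagger M_{\rm C}=I-\Gamma^{-T}D\Gamma^{-1}Q,\\
M_{\rm G}&=I-B\Gamma^{-1}Q.
\end{aligned}
$$
Here $M_{\rm C}^\dagger=I-\Gamma^{-T}Q$ is the $Q$-adjoint. The matrix $B$ is $\Gamma^{-T}D$ with its first block row replaced by that of the identity. Define
$$\rho_{\rm C}=\rho(M_{\rm C}),\quad \rho_{\rm S}=\rho(M_{\rm S}),\quad \gamma_{\rm C}=1-\rho_{\rm C},\quad \gamma_{\rm S}=1-\rho_{\rm S},\quad \lambda=\lambda_{\min}(D^{-1}Q).$$
The expected update matrix of one epoch of R-CD is $(I-D^{-1}Q/n)^n$. Its spectral gap lies in $[\lambda-\lambda^2/2,\lambda]$, so $\lambda$ measures the speed of R-CD.

### 2.2 Basic Identities

The following facts are essentially known [1, 4].

**Lemma 2.1.** *We have $\rho(M_{\rm G})=\rho_{\rm S}=\|M_{\rm C}\|_Q^2<1$, and $\rho_{\rm S}^k\le\|M_{\rm G}^k\|_Q\le\rho_{\rm S}^{k-1}$ for $k\ge1$. Moreover,*
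$$\frac1{\gamma_{\rm S}}=\max_{x\ne0}\frac{\|D^{-1/2}\Gamma x\|^2}{\|x\|_Q^2}. \tag{2}$$

*Proof.* The matrix $M_{\rm S}=M_{\rm C}^\dagger M_{\rm C}$ has the same spectrum as $M_{\rm C}M_{\rm C}^\dagger=I-\Gamma^{-1}D\Gamma^{-T}Q$. This gives (2) and $\rho_{\rm S}=\|M_{\rm C}\|_Q^2<1$.

The vector $M_{\rm G}x$ has the first block of $M_{\rm C}x$ and the other blocks of $M_{\rm S}x$. Hence $M_{\rm G}=P_2\cdots P_n\cdots P_1$. It follows that $M_{\rm S}^k=P_1M_{\rm G}^k$ and $M_{\rm G}^k=M_{\rm G}M_{\rm S}^{k-1}$, which gives the remaining claims. ∎

Thus every statement about $\gamma_{\rm S}$ covers both symmetrized orders. Since $\rho_{\rm S}\ge\rho_{\rm C}^2$, we always have $\gamma_{\rm S}\le2\gamma_{\rm C}$. For $n=2$, the matrices $P_2P_1$ and $P_1P_2P_1$ have the same spectrum, so $\gamma_{\rm S}=\gamma_{\rm C}$.

We will often use
$$X=Q^{-1}\Gamma=(I-M_{\rm C})^{-1},\qquad \rho(X)\le1/\gamma_{\rm C}.$$
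Let $V_1$ be the space of vectors supported on the first block, and let $V$ be its $Q$-orthogonal complement. Since $\Gamma$ and $Q$ share their first block column, $X$ is the identity on $V_1$. Its remaining eigenvalues are those of its compression $X_0$ to $V$, defined by
$$y^TQX_0x=y^T\Gamma x\qquad(x,y\in V). \tag{3}$$

## 3 Main Results: Upper Bounds and Lower Bounds

We measure the loss by $\gamma_{\rm C}/\gamma_{\rm S}$, the acceleration ratio used in the experiments of [1]. For a finite accuracy, let $k_{\rm C}(\epsilon)$ be the least number $k$ of epochs of C-CD such that $f(x^k)-f^*\le\epsilon(f(x^0)-f^*)$ for all $x^0$. Equivalently, it is the least $k$ with $\|M_{\rm C}^k\|_Q^2\le\epsilon$. Define $k_{\rm S}$ and $k_{\rm G}$ in the same way. Lemma 2.1 gives $k_{\rm S}\le k_{\rm G}\le k_{\rm S}+1$.

**Table 1.** Worst-case loss of sGS-CD and GBS-CD relative to C-CD on the same problem.

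| Setting | Quantity | Supremum over $Q\succ0$ |
|---|---|---|
| Scalar blocks | $\gamma_{\rm C}/\gamma_{\rm S}$ | $n^3/\pi^2+O(n^2\log n)$ |
| Blocks of size $p$ | $\gamma_{\rm C}/\gamma_{\rm S}$ | $\Theta(n^3p^{1-2/n})$ |
| Scalar blocks, accuracy $\epsilon$ | $k_{\rm S}/k_{\rm C}$ and $k_{\rm G}/k_{\rm C}$ | $\Theta(n^2\min\{n,\log(1/\epsilon)\})$ |

**Proposition 3.1** (Upper bound, scalar blocks). *Let $p=1$. Every $Q\succ0$ satisfies*
$$\frac{\gamma_{\rm C}}\lambda\le n+2+\log n,\qquad \frac{\lambda}{\gamma_{\rm S}}\le(\omega_n+\sqrt n)^2,\qquad \frac{\gamma_{\rm C}}{\gamma_{\rm S}}\le(\omega_n+1)^2(n+2+\log n).$$

**Proposition 3.2** (Upper bound, general blocks). *Let $n\ge3$ and $p\ge1$. Every $Q\succ0$ satisfies*
$$\gamma_{\rm C}/\lambda\le20N^{1-2/n},\qquad \gamma_{\rm C}/\gamma_{\rm S}\le20\,n^3p^{1-2/n}.$$

**Theorem 3.1** (Lower bound, scalar blocks). *Let $p=1$, $n\ge4$ and $0<\gamma\le(2n)^{-8}$. There is $Q\succ0$ such that $M_{\rm C}$ has spectrum $\{0,1-\gamma\}$ and*
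$$\gamma_{\rm C}/\gamma_{\rm S}\ge\omega_n^2\,(n-6-12\log n).$$

**Theorem 3.2** (Lower bound, general blocks). *Let $n\ge3$, $p\ge2$ and $0<\gamma\le(2N)^{-8}$. There is $Q\succ0$ such that $M_{\rm C}$ has spectrum $\{0,1-\gamma\}$ and*
$$\gamma_{\rm C}/\gamma_{\rm S}\ge n^3p^{1-2/n}/1200.$$

**Theorem 3.3** (Finite accuracy). *Let $p=1$, $0<\epsilon\le1/4$ and $\ell=\log(1/\epsilon)$. Every $Q\succ0$ satisfies*
$$k_{\rm S}(\epsilon)\le\min\{2n^3,\ 1+2n^2\ell\}\,k_{\rm C}(\epsilon).$$
*Conversely, for each $n$ there is one $Q\succ0$ such that, for all these $\epsilon$,*
$$k_{\rm S}(\epsilon)\ge c\,n^2\min\{n,\ell\}\,k_{\rm C}(\epsilon),$$
*where $c>0$ is an absolute constant.*

The first two bounds of Proposition 3.1 have product $(1+o(1))n^3/\pi^2$. Both must therefore be asymptotically tight on the matrices of Theorem 3.1:
$$\gamma_{\rm C}/\lambda\sim n,\qquad \lambda/\gamma_{\rm S}\sim n^2/\pi^2.$$
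On these matrices the cyclic order has the largest possible advantage over R-CD, while its symmetrization has the largest possible disadvantage.

## 4 Update Matrices with Prescribed Spectrum

**Difficulty.** To bound $\gamma_{\rm C}/\gamma_{\rm S}$ from below, we must control every eigenvalue of $M_{\rm C}$ while keeping its norm very close to $1$. Such a matrix is far from normal, so approximate eigenvalue computations are of little use.

**Idea: choose a triangularizing basis first.** We pick a basis and then find a matrix $Q$ for which $X_0$ is exactly triangular in a nearby basis. As in [1, 2], the matrix $Q$ will be close to the all-ones matrix.

Let $U$ be the $n\times n$ matrix with $U_{ij}=1$ for $i\ge j$ and $U_{ij}=0$ otherwise. Put
$$\mathbf U=U\otimes I_p,\qquad \mathbf J=\mathbf 1\mathbf 1^T\otimes I_p,\qquad Z=\ker\mathbf J.$$
Then $\|\mathbf U\|\le n$, and $x^T\mathbf Ux=\|x\|^2/2$ for $x\in Z$.

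**Definition 4.1.** A *chain* is a matrix $\Xi=[\xi_1,\dots,\xi_d]$, $d\ge1$, with columns in $Z$, such that $\Xi^T\mathbf U\Xi$ is unit lower triangular. Equivalently, $\|\xi_j\|^2=2$ for all $j$, and $\xi_i^T\mathbf U\xi_j=0$ for $i<j$.

**Proposition 4.1** (Realization of a chain). *For every chain $\Xi$ and every $0<\gamma\le(2N)^{-8}$, there is $Q\succ0$ such that $M_{\rm C}$ has spectrum $\{0,1-\gamma\}$ and*
$$\gamma_{\rm C}/\gamma_{\rm S}\ge(1-1/N)\,\|\mathbf U\Xi\|^2.$$

### 4.1 Proof of the Proposition

We first show that the Gram–Schmidt process is stable for a coercive nonsymmetric form.

**Lemma 4.1.** *Let $F\in\mathbb R^{d\times d}$ satisfy $y^TFy\ge\|y\|^2/2$ for all $y$. There is a unique upper triangular matrix $R=R(F)$ with positive diagonal such that $R^TFR$ is unit lower triangular. It satisfies*
$$\|R\|^2\le2d,\qquad \|R^{-1}\|^2\le2d\|F\|^2.$$
*If $\tilde F$ satisfies the same hypothesis, then $\|R(F)-R(\tilde F)\|\le6\sqrt d\,\|F-\tilde F\|$.*

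*Proof.* Let $F_j$ be the leading $j\times j$ submatrix of $F$. Then $\|F_j^{-1}\|\le2$ and $\sigma_j:=e_j^TF_j^{-1}e_j>0$. Define
$$r_j=F_j^{-1}e_j/\sqrt{\sigma_j},\qquad r_j'=F_j^{-T}e_j/\sqrt{\sigma_j},$$
padded with zeros, and let $R$ and $R'$ have these columns.

The first $j-1$ entries of $Fr_j$ and of $F^Tr_j'$ vanish, and
$$r_j^TFr_j=r_j'^TFr_j'=r_j'^TFr_j=1.$$
Hence $R^TFR$ is unit lower triangular, $R'^TFR=I$, and $\|r_j\|^2,\|r_j'\|^2\le2$. The two norm bounds follow. For any admissible $R$, the matrix $FR$ is lower triangular, which forces the formula for $r_j$. This proves uniqueness.

Let $\tau=\|F-\tilde F\|$ and $\theta=\sqrt{\sigma_j/\tilde\sigma_j}$. The resolvent identity gives
$$\theta r_j-\tilde r_j=F_j^{-1}(\tilde F_j-F_j)\tilde r_j,$$
and the right side has norm at most $2\sqrt2\,\tau$. Taking the $j$-th entry and dividing by $\sqrt{\sigma_j}$ gives $\theta-1/\theta=r_j'^T(\tilde F_j-F_j)\tilde r_j$. Thus $|\theta-1|\le|\theta-1/\theta|\le2\tau$, and $\|r_j-\tilde r_j\|\le4\sqrt2\,\tau\le6\tau$. ∎

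**Proof of Proposition 4.1.** If $d<\dim Z$, there is a nonzero $\xi\in Z$ with $\xi_i^T\mathbf U\xi=0$ for all $i\le d$. After normalization it extends the chain, and $\|\mathbf U\Xi\|$ does not decrease. So we may assume that the columns of $\Xi$ form a basis of $Z$.

Write $\Xi=WR_0$, where $W$ has orthonormal columns and $R_0$ is upper triangular with positive diagonal. Then $R_0=R(W^T\mathbf UW)$.

Let $\Pi$ be the projection onto $Z$ along $V_1$. It replaces $x_1$ by $-\sum_{j\ge2}x_j$, so $\|\Pi\|^2\le n$. For $\Phi$ in the compact convex set $\mathcal K=\{\Phi:0\preceq\Phi\preceq8Nn^2I_d\}$, define
$$Q(\Phi)=\mathbf J+\gamma\,\Pi^TW\Phi W^T\Pi.$$
Let $\Gamma$ and $D$ be its block lower triangular and block diagonal parts. A block triangular part is a sum of $n$ block diagonals, and none of these has larger norm than the whole matrix. Hence
$$\|\Gamma-\mathbf U\|\le\tau,\qquad I\preceq D\preceq(1+\tau)I,\qquad\text{where }\tau:=8\gamma N^5\le\frac1{32N^3}.$$

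By (1), the matrix $F=W^T\Gamma W$ satisfies the hypothesis of Lemma 4.1, and $\|F\|\le2n$. Therefore $\Phi\mapsto R(F)^{-T}R(F)^{-1}$ maps $\mathcal K$ continuously into itself. By Brouwer's theorem it has a fixed point $\Phi$, which is positive definite.

Set $Q=Q(\Phi)$ and $\hat\Xi=WR(F)$. The second term of $Q$ is positive definite on $Z=\ker\mathbf J$, so $Q\succ0$. Since $\Pi V_1=0$ and $\mathbf JZ=0$, we have $V=Z$. By construction,
$$\hat\Xi^TQ\hat\Xi=\gamma I,\qquad \hat\Xi^T\Gamma\hat\Xi\ \text{ is unit lower triangular}.$$
By (3), the only eigenvalue of $X_0$ is $1/\gamma$. Hence $M_{\rm C}=I-X^{-1}$ has spectrum $\{0,1-\gamma\}$.

Restricting (2) to $Z$ gives $\gamma_{\rm C}/\gamma_{\rm S}\ge\|\Gamma\hat\Xi\|^2/(1+\tau)$. Since $\xi_1^T\mathbf U\xi_1=1$, we have $\|\mathbf U\Xi\|\ge1/\sqrt2$. Lemma 4.1 now gives
$$\|\Gamma\hat\Xi-\mathbf U\Xi\|\le\tau\sqrt{2N}+6n\tau\sqrt N\le\frac7{32N}\le\frac{\|\mathbf U\Xi\|}{3N}.$$
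Finally, $(1-\frac1{3N})^2/(1+\tau)\ge1-1/N$. ∎

## 5 Proof of the Lower Bounds

It remains to find chains for which $\|\mathbf U\Xi\|$ is large. We look for many columns that share a common component which $\mathbf U$ stretches by a factor of order $n$.

### 5.1 Proof of the lower bound for scalar blocks

We prove Theorem 3.1. Let
$$\theta_i=\frac{(i-\frac12)\pi}n,\qquad v_i=\sqrt{2/n}\,\cos\theta_i,\qquad q_0=\sqrt{1-1/n}\;v+\mathbf 1/n.$$
Then $v\perp\mathbf 1$ and $\|v\|=\|q_0\|=\mathbf 1^Tq_0=1$. Let $C$ be the cyclic shift, with $Ce_i=e_{i+1}$ and $Ce_n=e_1$. Define
$$h=q_0-e_n,\qquad G=C\Big(I-\frac{2hh^T}{\|h\|^2}\Big),\qquad q_j=G^jq_0.$$
The matrix $G$ is orthogonal, $G\mathbf 1=\mathbf 1$, and $q_1=e_1$. Put $d=n-3$.

**Step 1: an identity.** We claim that
$$\eta^TU(I-G)y=\eta^Ty\qquad\text{for all }\eta\in\operatorname{range}(I-G),\ y\in\mathbb R^n. \tag{4}$$
Since $h\perp\mathbf 1$, there is $w$ with $(C^T-I)w=h$. From $\|w+h\|=\|w\|$ we get $2h^Tw=-\|h\|^2$, so $Gw=C(w+h)=w$. Hence $\operatorname{range}(I-G)$ is orthogonal to both $\mathbf 1$ and $w$.

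Also $Ch=(I-C)w$, so $(I-G)y=(I-C)(y+tw)$ for a scalar $t$. Since $U(I-C)=I-\mathbf 1e_n^T$, the identity (4) follows.

**Step 2: most $q_j$ are nearly orthogonal to their predecessors.** Let $\delta_0=1$ and $\delta_j=\operatorname{dist}(q_j,\operatorname{span}\{q_0,\dots,q_{j-1}\})$. We claim that $\delta_1,\dots,\delta_d>0$ and
$$\sum_{j=1}^d(1-\delta_j^2)\le9\log n. \tag{5}$$

Let $\mathcal L_0$ be spanned by $\mathbf 1$, $(\cos\theta_i)_i$ and $(\sin\theta_i)_i$, and let $\mathcal L_j=\mathcal L_0+\operatorname{span}\{e_1,\dots,e_j\}$. Then $q_0\in\mathcal L_0$, $C\mathcal L_{j-1}\subset\mathcal L_j$, and $Ch\in\mathcal L_1$. Starting from $q_1=e_1$, induction gives $q_j\in e_j+\mathcal L_{j-1}$ for $1\le j\le n$. Therefore $\delta_j\ge\operatorname{dist}(e_j,\mathcal L_{j-1})$.

Put $\phi_i=(1,\cos\theta_i,\sin\theta_i)^T$ and $H_j=\sum_{i=j}^n\phi_i\phi_i^T$. Hadamard's inequality gives $\det H_1\le n^3$. The area formula for a triangle gives
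$$\det H_{n-2}=\Big(4\sin^2\frac\pi{2n}\,\sin\frac\pi n\Big)^2\ge n^{-6}.$$
In particular, $H_j\succ0$ for $j\le n-2$. Least squares on the coordinates $j,\dots,n$ now gives, for $j\le d$,
$$\delta_j^2\ge\operatorname{dist}(e_j,\mathcal L_{j-1})^2=1-\phi_j^TH_j^{-1}\phi_j=\frac{\det H_{j+1}}{\det H_j}>0.$$
Summing the inequalities $1-\delta_j^2\le-\log\delta_j^2$ proves (5).

**Step 3: the chain.** The following vectors correspond to the paraorthogonal polynomials of the pair $(G,q_0)$; see [12]. We verify the properties that we need directly.

For $1\le j\le d$, let $a_j$ and $a_j'$ be the components of $q_0$ and $q_j$ orthogonal to $\operatorname{span}\{q_1,\dots,q_{j-1}\}$. Put $\eta_j=a_j-a_j'$, which is nonzero by Step 2.

The Gram matrix of $q_0,\dots,q_j$ is symmetric Toeplitz. So the reversal $q_i\mapsto q_{j-i}$ is an isometry of their span, and it exchanges $a_j$ and $a_j'$. It follows that $\|a_j\|=\|a_j'\|=\delta_{j-1}$. It also follows that the coefficients of $\eta_j$ in the basis $q_0,\dots,q_j$ are antisymmetric, and hence sum to zero. Thus
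$$\eta_j=(I-G)y_j\qquad\text{for some }y_j\in\operatorname{span}\{q_0,\dots,q_{j-1}\}.$$
For $i<j$, we have $Gy_i\in\operatorname{span}\{q_1,\dots,q_{j-1}\}$. By (4),
$$\eta_i^TU\eta_j=\eta_i^Ty_j=-(Gy_i)^T\eta_j=0.$$
Hence the vectors $\xi_j=\sqrt2\,\eta_j/\|\eta_j\|$ form a chain $\Xi$.

**Step 4: its norm.** Let $\kappa_j$ be the cosine of the angle between $a_j$ and $a_j'$. Then $\delta_j^2=\delta_{j-1}^2(1-\kappa_j^2)$. Also $\eta_j^Tq_0=\eta_j^Ta_j=\|\eta_j\|^2/2$. Therefore
$$(\xi_j^Tq_0)^2=\delta_{j-1}^2(1-\kappa_j)\ge\delta_{j-1}^2-\sqrt{\delta_{j-1}^2-\delta_j^2}.$$
Summation by parts and (5) give
$$\sum_{j=1}^d(d+1-j)(\delta_{j-1}^2-\delta_j^2)=\sum_{j=1}^d(1-\delta_j^2)\le9\log n.$$
Since $\sum_{j=1}^d(d+1-j)^{-1}\le1+\log n$, the Cauchy–Schwarz inequality bounds the sum of the square roots by $3(1+\log n)$. Using (5) once more, we obtain
$$(1-1/n)\|\Xi^Tv\|^2=\|\Xi^Tq_0\|^2\ge n-6-12\log n.$$

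Finally, define $z_i=v_i-v_{i+1}$ for $i<n$ and $z_n=0$. Then $U^Tz=v-v_n\mathbf 1$ and $\|z\|=1/\omega_n$. Hence
$$\|U\Xi\|\ge\|\Xi^TU^Tz\|/\|z\|=\omega_n\|\Xi^Tv\|.$$
Proposition 4.1 completes the proof. ∎

### 5.2 Proof of the lower bound for general blocks

We prove Theorem 3.2. Let $m=\lfloor p/2\rfloor$ and $\kappa=\cot(\pi/n)=\tan(\alpha\pi/2)$. The first $m$ coordinates of each block will supply the factor $n^2p^\alpha$, and the next $m$ will supply the last factor $n$.

**Step 1: a fractional summation matrix.** Let $T$ be the $m\times m$ unit lower triangular Toeplitz matrix formed from the Taylor coefficients of $(1-z)^{-\alpha}$. For $y\in\mathbb C^m$,
$$y^*Ty=\frac1{2\pi}\int_0^{2\pi}(1-e^{\mathrm it})^{-\alpha}\Big|\sum_ky_ke^{\mathrm ikt}\Big|^2dt.$$
The integrand lies in the sector $|\arg|\le\alpha\pi/2$. Hence the symmetric and skew parts $T_+$ and $T_-$ of $T$ satisfy $T_++\mathrm iT_-/\kappa\succeq0$. Choose real $m\times m$ matrices $Y_1,Y_2$ with
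$$(Y_1+\mathrm iY_2)^*(Y_1+\mathrm iY_2)=2(T_++\mathrm iT_-/\kappa).$$
The sum of the entries of $T$ is the coefficient of $z^{m-1}$ in $(1-z)^{-\alpha-2}$. Thus
$$\mathbf 1^TT\mathbf 1=m\prod_{k=2}^m\Big(1+\frac\alpha k\Big)\ge m\prod_{k=2}^m\Big(1+\frac1k\Big)^\alpha\ge m\Big(\frac p4\Big)^\alpha. \tag{6}$$

**Step 2: embedding $T$.** Define $s,c\in\mathbb R^n$ by $s_j=\sqrt{2/n}\sin(2\pi j/n)$ and $c_j=\sqrt{2/n}\cos(2\pi j/n)$. They are orthonormal and orthogonal to $\mathbf 1$. Summing a geometric series gives
$$[s,c]^TU[s,c]=\frac12\begin{bmatrix}1&\kappa\\-\kappa&1\end{bmatrix}. \tag{7}$$
Identify $\mathbb R^m$ with the first $m$ coordinates of $\mathbb R^p$, and set $\eta_k=s\otimes Y_1e_k+c\otimes Y_2e_k\in Z$. By (7),
$$(\eta_k^T\mathbf U\eta_l)_{k,l}=\tfrac12(Y_1^TY_1+Y_2^TY_2)+\tfrac\kappa2(Y_1^TY_2-Y_2^TY_1)=T.$$
The matrix in (7) is an orthogonal matrix divided by $2\sin(\pi/n)$. So $\eta=\sum_k\eta_k$ satisfies
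$$\|\mathbf U\eta\|^2\ge\frac{n^2}{4\pi^2}\|\eta\|^2=\frac{n^2}{2\pi^2}\,\mathbf 1^TT\mathbf 1. \tag{8}$$

**Step 3: using each $\eta_k$ many times.** For $3\le j\le n$, let $g_j=e_j-(e_1+e_2)/2\in\mathbb R^n$. Then $g_j\perp\mathbf 1$ and $g_i^TUg_j=U_{ij}-1/4$. Define
$$\xi_{k,j}=\tfrac12\eta_k+g_j\otimes e_{m+k}\qquad(1\le k\le m,\ 3\le j\le n).$$
The product $\xi_{k,i}^T\mathbf U\xi_{l,j}$ equals $T_{kl}/4=0$ if $k<l$, and equals $U_{ij}$ if $k=l$. In lexicographic order, these $m(n-2)$ vectors therefore form a chain $\Xi$.

The component of $\mathbf U\Xi\mathbf 1$ in $\mathbb R^n\otimes\mathbb R^m$ is $\frac{n-2}2\mathbf U\eta$. By (6) and (8),
$$\|\mathbf U\Xi\|^2\ge\frac{n-2}{4m}\|\mathbf U\eta\|^2\ge\frac{(n-2)n^2}{8\pi^2}\Big(\frac p4\Big)^\alpha\ge\frac{n^3p^\alpha}{96\pi^2}.$$
Since $1-1/N\ge5/6$, Proposition 4.1 completes the proof. ∎

### 5.3 Proof of the lower bound at finite accuracy

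For every $n\ge2$ there is $Q$ with $\gamma_{\rm C}/\gamma_{\rm S}\ge c'n^3$ and $\gamma_{\rm S}\le2\gamma_{\rm C}\le1/2$, where $c'>0$ is absolute. For large $n$ this is Theorem 3.1. For the finitely many remaining $n$, apply Proposition 4.1 to the chain $[e_1-e_n]$. For such a matrix,
$$k_{\rm S}(\epsilon)\ge\frac{\ell}{2\log(1/\rho_{\rm S})}\ge\frac\ell{4\gamma_{\rm S}}.$$

We bound $k_{\rm C}$ by a standard interpolation argument. Let $Y=M_{\rm C}^{\lceil4/\gamma_{\rm C}\rceil}$. Then $\|Y\|_Q\le1$, and the eigenvalues $z_1,\dots,z_n$ of $Y$ have modulus at most $e^{-4}$. Newton interpolation and the Cayley–Hamilton theorem give, for $m\ge2n$,
$$Y^m=\sum_{j=0}^{n-1}h_{m-j}(z_1,\dots,z_{j+1})\prod_{i=1}^j(Y-z_iI).$$
Here $h_{m-j}$ is the sum of all $\binom mj$ monomials of degree $m-j$ in its arguments. Hence
$$\|Y^m\|_Q\le e^{-2m}\sum_j\binom mj2^j\le(3e^{-2})^m\le e^{-m/2}.$$
Taking $m=\max\{2n,\lceil\ell\rceil\}$ gives $k_{\rm C}(\epsilon)\le10\max\{n,\ell\}/\gamma_{\rm C}$. Therefore $k_{\rm S}/k_{\rm C}\ge(c'/40)\,n^2\min\{n,\ell\}$. ∎

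## 6 Symmetrization in ADMM

Consider the problem with zero objective and constraint $\sum_iA_ix_i=b$, where $A$ is nonsingular. Cyclic ADMM (C-ADMM) makes one cyclic pass over the augmented Lagrangian and then updates the multiplier. The method sGS-ADMM makes an sGS sweep instead. We use no proximal terms, and we take the dual stepsize equal to the penalty parameter. Let $\hat\rho_{\rm C}$ and $\hat\rho_{\rm S}$ be the spectral radii of the two primal-dual update matrices.

**Proposition 6.1.** *The supremum of $(1-\hat\rho_{\rm C})/(1-\hat\rho_{\rm S})$ over nonsingular $A$ is $\Theta(n^3p^{1-2/n})$.*

*Proof.* We use the eigenvalue relation of Sun, Luo and Ye [13]. After a shift, we may assume $b=0$. Write the multiplier divided by the penalty as $Ay$. The primal step then sweeps over $\|A(x-y)\|^2$. With $M=M_{\rm C}$ or $M=M_{\rm S}$, one epoch is
$$x^+=Mx+(I-M)y,\qquad y^+=y-x^+.$$
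Triangularizing $M$ shows that the eigenvalues of this map are the roots of $\zeta^2-2z\zeta+z$, where $z$ runs over the eigenvalues of $M$. The two roots have product $z$. If $z\in[0,1]$, both have modulus $\sqrt z$.

Thus $\hat\rho_{\rm S}=\sqrt{\rho_{\rm S}}$ and $\hat\rho_{\rm C}\ge\sqrt{\rho_{\rm C}}$, with equality for the matrices of Proposition 4.1. Since $(1-\sqrt{\rho_{\rm C}})/(1-\sqrt{\rho_{\rm S}})$ is within a factor $2$ of $\gamma_{\rm C}/\gamma_{\rm S}$, the claim follows from the bounds for CD. ∎

## 7 Discussions and Conclusions

### 7.1 Discussions

Our examples are ill-conditioned and highly non-normal, and they do not describe typical behavior. Their condition numbers are nevertheless polynomial in $N$ when $\gamma=(2N)^{-8}$, by Proposition 3.2. Theorem 3.3 shows what remains once transients are counted. A loss of order $n^2$ is possible at constant accuracy, and the full loss of order $n^3$ requires $\log(1/\epsilon)$ to be of order $n$ or more.

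Two questions remain open. We do not know whether the order $n^3$ can be attained with $\gamma_{\rm C}$ bounded away from zero. Also, Proposition 6.1 does not cover GBS-ADMM, whose dual update uses the predicted iterate.

### 7.2 Conclusions

The cyclic order and its two symmetrizations have the same worst-case complexity, yet they can be far apart on a single problem. The backward pass can at most double the spectral gap, while roughly doubling the work. It can divide the gap by $(1+o(1))n^3/\pi^2$ for scalar blocks, and by $\Theta(n^3p^{1-2/n})$ for blocks of size $p$. Both factors are the largest possible.

## Appendix A: Proofs of the Upper Bounds

The change of variables $x\mapsto D^{1/2}x$ preserves all the quantities being compared. We therefore assume $D=I$, that is, $A_j^TA_j=I$. Then $\lambda\le1$. For a vector $x$, put $u_0=0$ and $u_j=\sum_{i\le j}A_ix_i$. We have
$$(\Gamma x)_j=A_j^Tu_j,\qquad \|u_j-u_{j-1}\|=\|x_j\|,\qquad \|u_n\|=\|x\|_Q.$$
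Since $\|u_j\|^2\le n\|x\|^2$, formula (2) gives the known bound
$$\lambda/\gamma_{\rm S}\le n^2. \tag{9}$$

### A.1 Proof of Proposition 3.1

**Comparing $\gamma_{\rm S}$ with $\lambda$.** The constant $\omega_n$ in this step already appears in [5]. Let $\tilde u_j=u_j-(j/n)u_n$. Then $\tilde u_0=\tilde u_n=0$ and $\sum_j\|\tilde u_j-\tilde u_{j-1}\|^2\le\|x\|^2$. The smallest eigenvalue of the Dirichlet second-difference matrix of order $n-1$ is $\omega_n^{-2}$, so $\sum_j\|\tilde u_j\|^2\le\omega_n^2\|x\|^2$. Thus $\|\Gamma x\|\le\omega_n\|x\|+\sqrt n\,\|x\|_Q$, and (2) gives
$$\gamma_{\rm S}^{-1/2}\le\omega_n\lambda^{-1/2}+\sqrt n. \tag{10}$$
This proves the second inequality of the proposition. Since $\gamma_{\rm C}\le1$, it also reduces the third inequality to the first.

**Comparing $\gamma_{\rm C}$ with $\lambda$.** Arrange each of the following lists in nonincreasing order:

- $t_i\in(0,1]$, the moduli of the eigenvalues of $\gamma_{\rm C}X$;
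- $s_i$, the eigenvalues of $\gamma_{\rm C}Q^{-1}$, so that $s_1=\gamma_{\rm C}/\lambda$;
- $g_i$, the singular values of $\Gamma$.

We have $\prod_ig_i=\det\Gamma=1$, and $g_i\ge1/2$ by (1). Equation (1) also gives
$$\operatorname{tr}Q^{-1}=2\operatorname{tr}X-n, \tag{11}$$
so $\sum_is_i\le2\sum_it_i$.

Apply the Weyl and Horn product inequalities [14, Section 3.3] to $X=Q^{-1}\Gamma$. They state that $\prod_{i\le k}t_i\le\prod_{i\le k}s_ig_i$ for every $k$. Summation by parts with the nonincreasing weights $w_i=\min\{1,2t_i\}$ gives
$$\sum_iw_i\log\frac{s_i}{t_i}\ge-\sum_iw_i\log g_i=\sum_i(1-w_i)\log g_i\ge-\sum_i(1-w_i)\log2.$$

Define $\psi(s)=\max_{0<w\le1}w(1+\log(s/w))$. It equals $s$ for $s\le1$ and $1+\log s$ for $s\ge1$, so $\psi(s)\le s$. The preceding inequality yields
$$\sum_i\psi(s_i)\ge\sum_i\Big[w_i+w_i\log\frac{t_i}{w_i}-(1-w_i)\log2\Big].$$
The bracket equals $2t_i-\log2$ if $t_i\le1/2$, and $1+\log t_i$ if $t_i\ge1/2$. In both cases it is at least $2t_i-1$; the second case follows from concavity on $[1/2,1]$. Consequently,
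$$s_1-\psi(s_1)\le\sum_i(s_i-\psi(s_i))\le n.$$
So either $s_1\le1$ or $s_1-\log s_1\le n+1$. The function $s-\log s$ increases on $[1,\infty)$, and $n+2+\log n\le en$. Hence $s_1\le n+2+\log n$. ∎

### A.2 Proof of Proposition 3.2

**A sector.** Numerical ranges of products of projections were determined in [15]. We need only an enclosing sector, which we derive directly. For $x$ in the complexification of $V$, we have $u_n^*u_1=(Qx)_1^*x_1=0$. We may therefore replace $u_0$ by $u_n$ in
$$x^*\Gamma x=\sum_{j=1}^n(u_j-u_{j-1})^*u_j.$$
The discrete Fourier transform writes the resulting cyclic sum as a nonnegative combination of the numbers $1-e^{2\pi\mathrm ik/n}$. By (3), the numerical range $\mathcal W$ of $X_0$ in the $Q$-inner product lies in the sector $|\arg\nu|\le\alpha\pi/2$. By (1), it also lies in the half-plane $\operatorname{Re}\nu\ge1/2$.

**From the spectral radius to the norm.** The theorem of Crouzeix and Palencia [16] states that
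$$\|g(X_0)\|_Q\le(1+\sqrt2)\max_{\mathcal W}|g|$$
for every function $g$ holomorphic near $\mathcal W$. We choose $g$ by means of a Blaschke product, a device used for resolvent bounds in [17].

Fix $a\in(\alpha,1)$. Let $\nu_i$ be the eigenvalues of $X_0$, with multiplicity; there are at most $N$ of them. Put
$$w_i=\nu_i^{1/a},\qquad r=\max_i|w_i|\le\gamma_{\rm C}^{-1/a},\qquad \mathcal B(w)=\prod_i\frac{w-w_i}{w+\bar w_i}.$$
The map $\nu\mapsto\nu^{1/a}$ sends $\mathcal W$ into the open right half-plane. So $g(\nu)=\nu(1-\mathcal B(\nu^{1/a}))$ is holomorphic near $\mathcal W$. By the Cayley–Hamilton theorem, $g(X_0)=X_0$.

In the right half-plane, each factor of $\mathcal B$ has modulus at most $1$. Hence $|1-\mathcal B(w)|\le2$ there. If also $|w|\ge2Nr$, then
$$|1-\mathcal B(w)|\le\sum_i\frac{2\operatorname{Re}w_i}{|w+\bar w_i|}\le\frac{4Nr}{|w|}.$$
These two bounds give $|g|\le2(2Nr)^a$ on $\mathcal W$. Letting $a\downarrow\alpha$, we obtain
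$$\|X_0\|_Q\le2(1+\sqrt2)(2N)^\alpha/\gamma_{\rm C}\le10N^\alpha/\gamma_{\rm C}.$$

**Conclusion.** Write $x=x'+x''$ with $x'\in V_1$ and $x''\in V$. Then $\|x'\|=\|x'\|_Q$, and (1) gives $\|x''\|^2\le(2\|X_0\|_Q-1)\|x''\|_Q^2$. By the triangle and Cauchy–Schwarz inequalities, $\|x\|^2\le2\|X_0\|_Q\|x\|_Q^2$. Hence $\gamma_{\rm C}/\lambda\le20N^\alpha\le20np^\alpha$. Combining this with (9) finishes the proof. ∎

### A.3 Proof of the Upper Bound in Theorem 3.3

Since $\|M_{\rm C}\|_Q\le1$ and $\epsilon\le1/4$, the series $X=\sum_{k\ge0}M_{\rm C}^k$ gives $\|X\|_Q\le2k_{\rm C}$. By (1), we have $1/\lambda\le2\|X\|_Q\le4k_{\rm C}$. Together with (9), this yields
$$k_{\rm S}\le1+\frac{\ell}{2\gamma_{\rm S}}\le(1+2n^2\ell)\,k_{\rm C}.$$

For the other bound, let $r=\rho_{\rm C}/\gamma_{\rm C}$, and let $\lambda_i\le n$ be the eigenvalues of $Q$. By (11),
$$\frac1\lambda\le\operatorname{tr}Q^{-1}\le n(1+2r),\qquad \sum_i\frac{(\lambda_i-1)^2}{\lambda_i}=\operatorname{tr}Q^{-1}-n\le2nr.$$
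The entries of the strictly lower triangular matrix $L=\Gamma-I$ have modulus at most $1$. Hence
$$\|L\|^2\le\|L\|_F^2=\tfrac12\sum_i(\lambda_i-1)^2\le n^2\min\{r,\tfrac12\}.$$
Since $\Gamma^T\Gamma=Q+L^TL$, formula (2) gives
$$\rho_{\rm S}/\gamma_{\rm S}\le\|L\|^2/\lambda\le2n^3r.$$
If $\rho_{\rm S}=0$, then $k_{\rm S}=1$ and there is nothing to prove. Otherwise $r>0$, and Bernoulli's inequality gives
$$\rho_{\rm S}^{-2n^3}\ge1+2n^3\gamma_{\rm S}/\rho_{\rm S}\ge1+1/r=1/\rho_{\rm C}.$$
Thus $\rho_{\rm S}^{2n^3k_{\rm C}}\le\rho_{\rm C}^{k_{\rm C}}\le\sqrt\epsilon$, and so $k_{\rm S}\le2n^3k_{\rm C}$. ∎
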